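\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\allowdisplaybreaks

\title{Linear Convergence of Distributed Dual Descent for Linear Programming
without Assuming Bounded Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tao's distributed algorithm for linear programming combines global consensus,
proximal block Gauss--Seidel sweeps, and descent updates of the multipliers.
Its convergence, at an estimated rate $O(1/k^{1/2})$, has been argued under the
hypotheses that the algorithm is feasible and that the multipliers stay bounded.
We remove both hypotheses and obtain a linear rate. For every feasible linear
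program with bounded variables, written in equality form, we specify scalar
proximal parameters and diagonal dual coefficients with which the whole
primal--dual sequence converges linearly to an optimal pair. The starting point
is Tao's, with sufficiently large slack margins. The dual coefficients come from
a local feedback rule and can be kept within any prescribed relative distance of
a positive constant. We also determine the behavior of the algorithm for
arbitrary parameters between positive bounds: either it converges linearly, or
the multipliers grow linearly and the residuals stay away from zero. For such
parameters, successful initial multipliers always exist, and they all lie within
a constant multiple of the dual step size from the dual optimal set.

\medskip\noindent
\textbf{Mathematics Subject Classification:} 90C05, 90C06, 90C25, 68W15, 68W40.
\end{abstract}

\section{Introduction}

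The algorithm examined here was proposed by Tao \cite{Tao24} for the very large
linear programs that come from correlation models of turbulence. It distributes
the constraints over $N$ consensus blocks, splits the variables of each block
into $M$ subvectors, and makes one proximal Gauss--Seidel sweep on an augmented
Lagrangian per iteration. Two features distinguish it from conventional ADMM.
Each equality is replaced by two inequalities with their own slack variables,
and the multipliers are updated by descent instead of ascent. The main theorem
of \cite{Tao24} asserts that accumulation points are optimal, provided that the
algorithm is feasible and the dual sequences are bounded, and the rate is
estimated as $O(1/k^{1/2})$. Whether initial and parameter values can secure
these hypotheses is left open. The 2026 extension \cite{Tao26} still supposes
feasibility and gives the same rate. The general theory of dual descent, due to
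Sun and Sun \cite{SunSun}, also gives sublinear rates, and for the unscaled
update used here it needs a regularity condition at a limit point.

There are two reasons why the hypotheses are hard to secure. One is that the
optimal multipliers maximize a concave function, so that a descent step tends to
lead away from them. The other is that every step lowers the augmented
Lagrangian, so that a run which once passes below the optimal value cannot
recover.

We keep the update rules of \cite{Tao24} and prove the following.
(i) For arbitrary bounded parameters, adaptive or not, feasibility of the
algorithm implies linear convergence of the whole primal--dual sequence.
Otherwise, if the dual coefficients are bounded away from zero, the multipliers
grow linearly (Theorem~\ref{thm:dichotomy}).
(ii) For every primal starting point and every prescribed bounded parameter
sequence, some initial multiplier gives convergence. Every such multiplier is
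already close to optimal when the dual step is small
(Theorem~\ref{thm:initial}).
(iii) With growing proximal parameters for the slack variables and an
arbitrarily small modulation of the dual coefficients, the algorithm converges
linearly from the initialization of \cite{Tao24} on every feasible problem in
equality form (Theorem~\ref{thm:main}). This is the main result. It assumes
nothing about the iterates and uses no optimal multiplier as input. To our
knowledge it is the first such theorem for unscaled dual descent.

Section~\ref{sec:formulation} sets up the problem, and Sec.~\ref{sec:primal}
estimates the progress of one primal sweep. Section~\ref{sec:dual} adds the dual
update and treats bounded parameters. Section~\ref{sec:init} deals with initial
values and constructs the parameters of the main theorem.
Section~\ref{sec:summary} compares the results with earlier work and records
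their limits.

\section{Formulation of the Problem}
\label{sec:formulation}

Consider a feasible linear program
\begin{equation}
\text{minimize } f(Z)\quad\text{subject to}\quad
G(Z)\le 0,\quad H(Z)=0,\quad Z\in[-u,u],
\label{eq:LP}
\end{equation}
with $f$ linear and $G,H$ affine. As in \cite{Tao24}, divide the constraints
into groups $(G_i,H_i)$, $i=1,\dots,N$, and give the $i$-th group a copy $X_i$
of $Z$ and a penalty $\rho_i>0$. Put
\[
w=(X_1,\dots,X_N,Z)\in W:=[-u,u]^{N+1},\qquad F(w)=\sum_{i=1}^N f(X_i),
\]
\begin{equation}
g(w)=\Big(\sqrt{\rho_i}\,\big(Z-X_i,\ X_i-Z,\ H_i(X_i),\ -H_i(X_i),\
G_i(X_i)\big)\Big)_{i=1}^N .
\label{eq:g}
\end{equation}
Choose slack bounds with $u_Y>-g(w)$ componentwise for all $w\in W$. Then
\eqref{eq:LP} is equivalent to the extended problem
\begin{equation}
\text{minimize } F(w)\quad\text{subject to}\quad
g(w)+Y=0,\quad w\in W,\quad Y\in[0,u_Y].
\label{eq:extended}
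\end{equation}
The factors $\sqrt{\rho_i}$ only normalize the penalties to one. In the $i$-th
block, the slack variables of \cite{Tao24} are ours divided by $\sqrt{\rho_i}$,
and its multipliers are ours multiplied by $\sqrt{\rho_i}$. Its parameters
$\gamma,\alpha,\lambda$ are the ones used below multiplied by $\rho_i$.

With $x=(w,Y)$, problem \eqref{eq:extended} has the form
\begin{equation}
p^*=\min\{c^Tx:\ r(x):=Ax-b=0,\ x\in B\},
\label{eq:abstract}
\end{equation}
where $B$ is a compact box, of diameter $D$, and $p^*$ is $N$ times the optimal
value of \eqref{eq:LP}. Lemmas~\ref{lem:dual}--\ref{lem:finite} and
Theorems~\ref{thm:dichotomy} and \ref{thm:initial} hold for every feasible
problem of the form \eqref{eq:abstract}. Define the augmented Lagrangian, the
dual function, and the primal and dual gaps by
\begin{gather*}
L(x,\mu)=c^Tx+\langle\mu,r(x)\rangle+\tfrac12\|r(x)\|^2,\qquad
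d(\mu)=\min_{x\in B}L(x,\mu),\\
P(x,\mu)=L(x,\mu)-d(\mu)\ge0,\qquad Q(\mu)=p^*-d(\mu)\ge 0 .
\end{gather*}
All norms are Euclidean. Let $\cX(\mu)$ be the set of minimizers of
$L(\cdot,\mu)$ on $B$. By linear programming duality, the set of optimal
multipliers
\[
\cD^*=\{\mu:\ c^Tx+\langle\mu,r(x)\rangle\ge p^*\ \text{for all }x\in B\}
\]
is nonempty. Clearly $Q=0$ on $\cD^*$. Conversely, if $Q(\mu)=0$, then an
optimal $x^*$ minimizes $L(\cdot,\mu)$ on $B$. The penalty has zero gradient at
$x^*$, so $\mu\in\cD^*$.

\section{Update Rules and Estimates for Primal Variables}
\label{sec:primal}

Partition $x=(x_1,\dots,x_J)$ and $B=B_1\times\dots\times B_J$. Let
$S=\operatorname{diag}(S_1,\dots,S_J)$ be symmetric and positive definite. The
sweep $x^+=T_S(x,\mu)$ is defined by
\begin{equation}
x_j^+=\argmin_{z\in B_j}\Big\{L\big((x_{<j}^+,z,x_{>j}),\mu\big)
+\tfrac12\langle z-x_j,S_j(z-x_j)\rangle\Big\},\qquad j=1,\dots,J.
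\label{eq:sweep}
\end{equation}
Each step minimizes a strongly convex quadratic over a fixed box, so $T_S$ is
continuous. The primal updates of \cite{Tao24} are \eqref{eq:sweep} with the
following blocks: first the subvectors $X_{i,l}$, $l=1,\dots,M$, with
$S_j=\sigma_i^kI$; then $Z$, with $S_j=N\tau^kI$; and then the groups of slack
variables, with their parameters $\gamma_i^k$. Updates of the same kind for
different $i$ do not interact and run in parallel.

The three lemmas of this section belong to the error bound theory of Luo and
Tseng \cite{LuoTseng} and of Hong and Luo \cite{HongLuo}. We prove them because
we need constants that do not depend on $\mu$. The proofs use the value function
\[
v(z)=\min\{c^Tx:\ x\in B,\ r(x)=z\}.
\]
Its epigraph is a linear image of a polyhedron. Hence $v$ is a maximum of
finitely many affine functions on the polytope $r(B)$ and is $+\infty$
elsewhere. Also $v(0)=p^*$.

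\begin{lemma}\label{lem:dual}
All points of $\cX(\mu)$ have the same residual $\bar r(\mu)$, and the following
hold.
\begin{enumerate}
\item[(i)] $\frac12\|r(x)-\bar r(\mu)\|^2\le P(x,\mu)$ for $x\in B$. In
particular, $\frac12\|\bar r(\mu)\|^2\le Q(\mu)$.
\item[(ii)] $d(\mu+\xi)\ge d(\mu)+\langle\xi,\bar r(\mu)\rangle-\frac12\|\xi\|^2$
for all $\xi$.
\item[(iii)] There is $\delta_0>0$ such that $Q(\mu)=\frac12\|\bar r(\mu)\|^2$
whenever $\|\bar r(\mu)\|\le\delta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\bar x\in\cX(\mu)$ and $x\in B$,
\[
P(x,\mu)=\langle\nabla_xL(\bar x,\mu),x-\bar x\rangle
+\tfrac12\|r(x)-r(\bar x)\|^2,
\]
and the inner product is nonnegative. This gives the uniqueness of
$\bar r=\bar r(\mu)$ and the first inequality of (i). Taking $x$ optimal for
\eqref{eq:abstract} gives the second. Next, by (i),
\[
L(x,\mu+\xi)\ge d(\mu)+\langle\xi,\bar r\rangle
+\langle\xi,r(x)-\bar r\rangle+\tfrac12\|r(x)-\bar r\|^2,
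\]
and completing the square proves (ii).

On a small ball $\|z\|\le2\delta_0$, only the affine pieces of $v$ and the
constraints of $r(B)$ that are active at $0$ matter. There $v-p^*$ is positively
homogeneous. The vector $\bar r$ minimizes
$v(z)+\langle\mu,z\rangle+\frac12\|z\|^2$, with minimum $d(\mu)$. If
$\|\bar r\|\le\delta_0$, then at $z=t\bar r$, $0\le t\le2$, this function equals
$p^*+at+\frac12t^2\|\bar r\|^2$ for some number $a$. Its minimum is at $t=1$, so
$a=-\|\bar r\|^2$. This proves (iii).
\end{proof}

\begin{lemma}\label{lem:growth}
There is $\Gamma>0$ such that $\dist(x,\cX(\mu))^2\le\Gamma P(x,\mu)$ for all
$x\in B$ and all $\mu$.
\end{lemma}

\begin{proof}
Write $P=P(x,\mu)$ and $\bar r=\bar r(\mu)$. We have
$\cX(\mu)=\{x'\in B: r(x')=\bar r,\ c^Tx'=v(\bar r)\}$. Hoffman's theorem
\cite{Hoffman} bounds the distance to the solution set of a consistent linear
system by a constant times the violation, and the constant depends only on the
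matrix of the system. Thus there is $\chi>0$, independent of $\mu$, with
\[
\dist(x,\cX(\mu))\le\chi\big(\|r(x)-\bar r\|+|c^Tx-v(\bar r)|\big).
\]
Replacing $x$ by a cheapest point with the same residual lowers $L$ by
$c^Tx-v(r(x))$, so $0\le c^Tx-v(r(x))\le P$. Let $\Lambda$ be a Lipschitz
constant of $v$ on $r(B)$. Lemma~\ref{lem:dual}(i) now gives
\[
\dist(x,\cX(\mu))\le\chi(1+\Lambda)\sqrt{2P}+\chi P .
\]
The distance is also at most $D$, and $\min\{\chi P,D\}\le\sqrt{\chi DP}$. We
may therefore take $\Gamma=\big(\sqrt2\,\chi(1+\Lambda)+\sqrt{\chi D}\big)^2$.
\end{proof}

Let $U$ be the strictly upper block triangular part of $A^TA$. For given
$0<\underline s\le\bar s$, set
\begin{equation}
K=\bar s+\|U\|,\qquad
\omega=\frac{\underline s}{\underline s+\Gamma K^2}\in(0,1).
\label{eq:omega}
\end{equation}

\begin{lemma}\label{lem:sweep}
Let $\underline sI\preceq S\preceq\bar sI$, $x\in B$, and $x^+=T_S(x,\mu)$. Then
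\begin{enumerate}
\item[(i)] $L(x,\mu)-L(x^+,\mu)\ge\underline s\|x^+-x\|^2$;
\item[(ii)] $P(x^+,\mu)\le KD^2$ and $P(x^+,\mu)\le\Gamma K^2\|x^+-x\|^2$;
\item[(iii)] $P(x^+,\mu)\le(1-\omega)P(x,\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By strong convexity of the objective in \eqref{eq:sweep}, the $j$-th step lowers
$L$ by at least $\langle x_j^+-x_j,S_j(x_j^+-x_j)\rangle$. Summation gives (i).
Taken together, the optimality conditions of the $J$ steps read
\[
(U-S)(x^+-x)\in\nabla_xL(x^+,\mu)+N_B(x^+),
\]
where $N_B$ is the normal cone. By convexity,
$P(x^+,\mu)\le K\|x^+-x\|\dist(x^+,\cX(\mu))$. Bounding both distances by $D$
gives the first part of (ii), and Lemma~\ref{lem:growth} gives the second.
Finally, (i) and (ii) yield
$P(x,\mu)-P(x^+,\mu)\ge\underline s\,P(x^+,\mu)/(\Gamma K^2)$, which is (iii).
\end{proof}

\section{Dual Updates and Convergence under Bounded Parameters}
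\label{sec:dual}

From $x^0\in B$ and $\mu^0$, the algorithm computes
\begin{equation}
x^{k+1}=T_{S_k}(x^k,\mu^k),\qquad
\mu^{k+1}=\mu^k-\alpha^{k+1}r^{k+1},\qquad r^k:=r(x^k).
\label{eq:algorithm}
\end{equation}
Here $S_k$ is the full proximal matrix of iteration $k$, and $\alpha^{k+1}$ is a
diagonal matrix with nonnegative entries $\alpha_j^{k+1}$. This includes the
scalar coefficients of \cite{Tao24}. It also includes the models with built-in
bounds of \cite{Tao24,Tao26}, whose entries are chosen after $r^{k+1}$ is known.
In this section we suppose
\begin{equation}
\underline sI\preceq S_k\preceq\bar sI,\qquad 0\le\alpha_j^{k+1}\le\bar\alpha
\qquad\text{for all }j,k.
\label{eq:bounded}
\end{equation}
Within these bounds the parameters may depend on the iterates in any way. Put
\[
L^k=L(x^k,\mu^k),\quad e_k=L^k-p^*,\quad P_k=P(x^{k+1},\mu^k),\quad
Q_k=Q(\mu^k),\quad \kappa=\sqrt{1-\omega}.
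\]
We read the feasibility hypothesis of \cite{Tao24} as the requirement that
$e_k\ge0$ for all $k$.

\begin{lemma}\label{lem:descent}
For all $k\ge0$,
\begin{align}
e_k-e_{k+1}&\ge\underline s\|x^{k+1}-x^k\|^2
+\langle r^{k+1},\alpha^{k+1}r^{k+1}\rangle,\label{eq:descent}\\
e_{k+1}&\le P_k-Q_k\le(1-\omega)e_k-\omega Q_k .\label{eq:contract}
\end{align}
\end{lemma}

\begin{proof}
The dual update lowers $L$ by exactly
$\langle r^{k+1},\alpha^{k+1}r^{k+1}\rangle$. With Lemma~\ref{lem:sweep}(i) this
gives \eqref{eq:descent}. It also gives
$e_{k+1}\le L(x^{k+1},\mu^k)-p^*=P_k-Q_k$. Since $P(x^k,\mu^k)=e_k+Q_k$,
Lemma~\ref{lem:sweep}(iii) completes \eqref{eq:contract}.
\end{proof}

\begin{lemma}\label{lem:finite}
There is $C$, independent of $x^0$, $\mu^0$, $\bar\alpha$, and the particular
parameter sequence, such that $e_n\ge0$ implies
\[
\sum_{j=k}^{n-1}\big(\|x^{j+1}-x^j\|+\|r^{j+1}\|\big)\le C\kappa^k,
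\qquad 0\le k\le n .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:descent}, $e_j\ge0$ for $j\le n$. By \eqref{eq:contract} and
Lemma~\ref{lem:sweep}(ii), $e_1\le KD^2$ and hence
$e_j\le KD^2\kappa^{2(j-1)}$ for $1\le j\le n$. Thus \eqref{eq:descent} gives
\[
\|x^{j+1}-x^j\|\le D\sqrt{K/\underline s}\;\kappa^{j-1}
\]
for $1\le j<n$. For $j=0$ this holds because the right side is at least $D$.
Next, $e_{j+1}\ge0$ and \eqref{eq:contract} imply $Q_j\le P_j$. By
Lemmas~\ref{lem:dual}(i) and \ref{lem:sweep}(ii),
\[
\|r^{j+1}\|\le\sqrt{2P_j}+\sqrt{2Q_j}\le\sqrt{8\Gamma}\,K\|x^{j+1}-x^j\| .
\]
Summing the geometric series proves the claim.
\end{proof}

These lemmas lead to the following alternative.

\begin{theorem}\label{thm:dichotomy}
Under \eqref{eq:bounded}, exactly one of two cases occurs.
\begin{enumerate}
\item[(A)] $L^k\ge p^*$ for all $k$. Then $e_{k+1}\le(1-\omega)e_k$, and there
are an optimal solution $x^\infty$ and $\mu^\infty\in\cD^*$ with
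\[
\|x^k-x^\infty\|\le C\kappa^k,\qquad
\|\mu^k-\mu^\infty\|\le C\bar\alpha\kappa^k\qquad(k\ge0).
\]
\item[(B)] $L^k<p^*$ for some $k$. If the multipliers are bounded, then
$\liminf_k\|r^k\|>0$. If $\inf_{j,k}\alpha_j^k>0$, then
\[
\limsup_k L^k/k<0,\qquad \liminf_k\|\mu^k\|/k>0,\qquad \liminf_k\|r^k\|>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In case (A), the contraction is \eqref{eq:contract}, and Lemma~\ref{lem:finite}
applies for every $n$. It gives the two limits, the stated bounds, and
$r(x^\infty)=0$. Hence $c^Tx^\infty=\lim L^k=p^*$. Moreover $Q_k\le P_k\to0$ by
Lemma~\ref{lem:sweep}(ii), so $\mu^\infty\in\cD^*$.

In case (B), let $e_{k_0}<0$ and fix $\mu^*\in\cD^*$. Since
$L(x^k,\mu^*)\ge p^*$,
\begin{equation}
\|\mu^k-\mu^*\|\,\|r^k\|\ge L(x^k,\mu^*)-L^k\ge-e_k\ge|e_{k_0}|
\qquad(k\ge k_0).
\label{eq:product}
\end{equation}
This proves the assertion for bounded multipliers. Now let
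$\inf\alpha_j^k>0$. For $k\ge k_0$ we have $Q_k\ge-e_k\ge|e_{k_0}|$.
Lemmas~\ref{lem:dual} and \ref{lem:sweep}(ii) therefore give
\[
\min\big\{\delta_0,\sqrt{2|e_{k_0}|}\big\}\le\|\bar r(\mu^k)\|
\le\|r^{k+1}\|+\sqrt{2\Gamma}\,K\|x^{k+1}-x^k\| .
\]
By \eqref{eq:descent}, there is $c_1>0$ with $e_k-e_{k+1}\ge c_1$ for
$k\ge k_0$. So $-e_k$, and with it the left side of \eqref{eq:product}, is at
least $c_1(k-k_0)$. With $R=\max_B\|r\|$, the two factors satisfy $\|r^k\|\le R$
and $\|\mu^k-\mu^*\|\le\|\mu^0-\mu^*\|+\bar\alpha Rk$. Both lower limits follow.
\end{proof}

For parameters between positive bounds, the two hypotheses of \cite{Tao24} are
thus equivalent to each other. Either one yields the limits of the full
sequences, which were expected but not established there, and a linear rate.

The statement in \cite{Tao24} bounds the proximal parameters only from below,
but some restriction from above is needed. Take $N=1$, $\rho_1=1$, $f(Z)=Z$ on
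$[-1,1]$, and no further constraints. Start from $X_1^0=Z^0=0$, $Y^0=0$,
$\mu^0=(1/2,0)$, and let $\tau^k=\sigma_1^k+2=2^{k+2}$. At $Y=0$ we have
$L=\frac12(X_1+Z)+(X_1-Z)^2$. Iteration $k$ lowers both $X_1$ and $Z$ by
$2^{-k-3}$ and leaves $Y$ and $\mu$ unchanged. The multipliers are constant and
$L^k>p^*=-1$, yet $Z^k\to-1/4$.

\section{Initialization, Parameter Values, Feasibility, and Boundedness}
\label{sec:init}

We first determine how much initialization alone can achieve.

\begin{theorem}\label{thm:initial}
Fix $x^0\in B$ and a prescribed parameter sequence satisfying
\eqref{eq:bounded}. Let $\cD^0$ be the set of $\mu^0$ that lead to case (A).
Then $\cD^0$ is nonempty and closed, and $\mu^0\mapsto\mu^\infty$ maps $\cD^0$
onto $\cD^*$. The Hausdorff distance between $\cD^0$ and $\cD^*$ is at most
$C\bar\alpha$.
\end{theorem}

\begin{proof}
Each $(x^k,\mu^k)$ is a continuous function of $\mu^0$, so
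$\cD^0=\bigcap_k\{\mu^0:e_k\ge0\}$ is closed. Fix $\mu^*\in\cD^*$ and $n\ge1$.
The continuous map
\[
\mu^0\longmapsto\mu^*+\sum_{k=1}^n\alpha^kr^k
\]
sends the closed ball with center $\mu^*$ and radius $n\bar\alpha\max_B\|r\|$
into itself. By Brouwer's theorem it has a fixed point $\mu^{0,n}$. The run
started there has $\mu^n=\mu^*$, and hence $e_n\ge0$. By \eqref{eq:descent} and
Lemma~\ref{lem:finite}, this run satisfies
\begin{equation}
e_k\ge0,\qquad\|\mu^k-\mu^*\|\le C\bar\alpha\kappa^k
\label{eq:shoot}
\end{equation}
for $0\le k\le n$. In particular, the points $\mu^{0,n}$ are bounded. By
continuity, the run from any of their accumulation points satisfies
\eqref{eq:shoot} for every $k$. That point lies in $\cD^0$, and its run has the
limit $\mu^*$. This proves surjectivity. The distance bound follows from
$\|\mu^0-\mu^\infty\|\le C\bar\alpha$.
\end{proof}

The initialization proposed in \cite{Tao24} takes a particular $w^0\in W$ and
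\begin{equation}
Y^0=u_Y,\qquad\mu^0=\lambda r^0,
\label{eq:init}
\end{equation}
with $\lambda$ much greater than the dual coefficients. Suppose that row $j$ of
$g$ is an inequality that is inactive at some optimal solution. Its optimal
slack lies strictly between its bounds, so $\mu_j^*=0$ throughout $\cD^*$. On
the other hand, $r_j^0>0$. By Theorem~\ref{thm:dichotomy}, case (B) occurs
whenever
\[
\lambda r_j^0>C\bar\alpha ,
\]
even for adaptive parameters. Under \eqref{eq:bounded}, a large ratio
$\lambda/\bar\alpha$ thus forces failure on such a problem. Built-in bounds on
all the multipliers do not help, since the residuals then stay away from zero.

We now make \eqref{eq:init} succeed, by using the equality form and letting the
proximal parameters of the slack variables grow. From here on, \eqref{eq:LP} is
in \emph{equality form}, meaning that $G$ is absent. Every problem \eqref{eq:LP}
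can be written so: replace $G(Z)\le0$ by $G(Z)+Z'=0$ with $Z'$ in a sufficiently
large box $[0,u']$, center this box, and append $Z'$ to $Z$.

The rows of \eqref{eq:g} now come in opposite pairs. Call a vector \emph{even}
if its two entries in every pair are equal, and \emph{odd} if they are opposite.
Every vector is uniquely the sum of an even and an odd part, and even vectors
are orthogonal to odd ones. The vector $g(w)$ is always odd. Decompose
\begin{equation}
u_Y=y+a^0,\qquad y\text{ even},\quad a^0\text{ odd}.
\label{eq:margin}
\end{equation}
The slack bounds of \cite{Tao24} contain free additive margins
$\epsilon_Z,\epsilon_{G_i}$. Raising them increases $y$ and leaves $a^0$
unchanged.

We shall use the problem without slack variables,
\begin{equation}
\min\{F(w):\ g(w)=0,\ w\in W\}.
\label{eq:reduced}
\end{equation}
It is also of the form \eqref{eq:abstract}, has the value $p^*$, and does not
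involve $u_Y$. Denote its augmented Lagrangian, dual function, gaps, and sweep
by $\tilde L,\tilde d,\tilde P,\tilde Q,\tilde T$. Let $E$ be the linear part of
$g$. Fix any $\sigma>0$, and let $\tilde\omega$ be the constant
\eqref{eq:omega} for \eqref{eq:reduced} with $\underline s=\bar s=\sigma$.
Choose
\begin{equation}
0<\theta\le\tilde\omega/2048,\qquad\lambda\ge2,\qquad
0<\alpha\le\theta\lambda/4,
\label{eq:parameters}
\end{equation}
and define the scalars
\[
q=\frac1{1+\theta},\qquad m_k=\lambda-\alpha\sum_{j=1}^kq^j,\qquad
t_k=\frac{(1-q)q^k}{m_k+q^k},\qquad\phi_k=\sum_{j\ge k}t_j,\qquad
\theta_k=\frac{t_k}{\phi_{k+1}} .
\]
Since $\sum_{j\ge1}q^j=1/\theta$, the numbers $m_k$ decrease to a limit
$m_\infty\ge3\lambda/4$. The denominators $m_k+q^k$ decrease and lie in
$[3\lambda/4,3\lambda/2]$. Hence $\phi_{k+1}(m_k+q^k)$ lies between $q^{k+1}$
and $2q^{k+1}$. Using $(1-q)/q=\theta$, we obtain
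\begin{equation}
0<t_k\le\tfrac12,\qquad\phi_k\le q^k,\qquad\theta/2\le\theta_k\le\theta .
\label{eq:scalars}
\end{equation}

The parameters of the algorithm are assigned as follows.

(a) The proximal matrix $S_k$ is $\sigma_kI$ on the blocks of $w$ and
$\gamma_kI$ on the slack variables, where
\begin{equation}
\sigma_k=\begin{cases}\sigma,&k\text{ even},\\
\hat\sigma:=256\|E\|^2/\theta,&k\text{ odd},\end{cases}
\qquad\gamma_k=\frac1{t_k}-1\ge1 .
\label{eq:proximal}
\end{equation}

(b) Let $g^k=g(w^k)$ and let $a^k$ be the odd part of $Y^k$. Put $\beta_k=0$ for
even $k$ and $\beta_k=15$ for odd $k$. For $k\ge1$, once $x^k$ has been
computed, set
\begin{equation}
\nu^k=(\phi_k^{-1}-1)a^k-\beta_kg^k,\qquad
\alpha_j^k=\frac{\mu_j^{k-1}-m_ky_j-\nu_j^k}{r_j^k}.
\label{eq:feedback}
\end{equation}
The dual update in \eqref{eq:algorithm} then gives
\begin{equation}
\mu^k=m_ky+\nu^k .
\label{eq:target}
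\end{equation}
By \eqref{eq:init}, this also holds at $k=0$ if we put
$\nu^0=\lambda(g^0+a^0)$. Each $\alpha_j^k$ uses only the quantities of one pair
of rows, so the rule needs no extra communication.

We must show that the coefficients \eqref{eq:feedback} are well defined and
positive. To this end we first study the \emph{free run}, in which the bounds
$[0,u_Y]$ are omitted from the slack update and \eqref{eq:target} is taken as
the definition of $\mu^k$. It will turn out to coincide with the actual run.

\begin{lemma}\label{lem:split}
In the free run, $Y^k=q^ky+a^k$, and the sequences $w^k,a^k,\nu^k$ do not depend
on $y$. For $k\ge1$, the vectors $\eta^k=a^k/\phi_k$ satisfy
\begin{equation}
w^{k+1}=\tilde T_{\sigma_kI}(w^k,\eta^k-\beta_kg^k),\qquad
\eta^{k+1}=\eta^k+\theta_k(\beta_kg^k-g^{k+1}).
\label{eq:odd}
\end{equation}
\end{lemma}

\begin{proof}
Up to a term independent of $w$,
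\[
L((w,Y^k),\mu^k)=F(w)+\langle\mu^k+Y^k,g(w)\rangle+\tfrac12\|g(w)\|^2 .
\]
Only the odd part $\nu^k+a^k$ of $\mu^k+Y^k$ contributes. Therefore
$w^{k+1}=\tilde T_{\sigma_kI}(w^k,\nu^k+a^k)$. The slack update without bounds
is
\[
Y^{k+1}=Y^k-t_k(\mu^k+Y^k+g^{k+1}).
\]
If the even part of $Y^k$ is $q^ky$, that of $Y^{k+1}$ is
$q^ky-t_k(m_k+q^k)y=q^{k+1}y$. The odd part obeys
\[
a^{k+1}=a^k-t_k(\nu^k+a^k+g^{k+1}).
\]
Neither the recursions for $w^k,a^k,\nu^k$ nor their initial values involve $y$.
For $k\ge1$ we have $\nu^k+a^k=\eta^k-\beta_kg^k$. Substituting this and using
$\phi_k-t_k=\phi_{k+1}$ gives \eqref{eq:odd}.
\end{proof}

To analyze \eqref{eq:odd} we use the sum of the primal and dual gaps, the
potential of Hong and Luo \cite{HongLuo}:
\[
V_k=\tilde P(w^k,\eta^k)+\tilde Q(\eta^k)
=\tilde L(w^k,\eta^k)+p^*-2\tilde d(\eta^k).
\]
Let $\bar g(\eta)$ be the residual of Lemma~\ref{lem:dual} for problem
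\eqref{eq:reduced}.

\begin{lemma}\label{lem:potential}
For every even $k\ge2$,
\begin{equation}
V_{k+2}\le V_k-6\theta\Big(\tilde P(w^k,\eta^k)
+\tfrac12\|\bar g(\eta^k)\|^2\Big).
\label{eq:potential}
\end{equation}
Moreover, $\|w^{k+1}-w^k\|$, $\|w^{k+2}-w^{k+1}\|$, $\|g^{k+1}\|$, and
$\|g^{k+2}\|$ are bounded by a constant times $\sqrt{V_k}$.
\end{lemma}

\begin{proof}
Write $\eta=\eta^k$, $\bar g=\bar g(\eta)$, and $h=\|\bar g\|$. Let $P,P',P''$
be the values of $\tilde P(\cdot,\eta)$ at $w^k,w^{k+1},w^{k+2}$. The first
sweep uses the multiplier $\eta$. Lemmas~\ref{lem:sweep} and \ref{lem:dual}(i)
give
\begin{equation}
P'\le(1-\tilde\omega)P,\qquad\sigma\|w^{k+1}-w^k\|^2\le P,\qquad
\|g^{k+1}\|^2\le2h^2+4P .
\label{eq:first}
\end{equation}
The second sweep uses the multiplier $\eta+\xi$, where
$\xi=-(15+\theta_k)g^{k+1}$, so that $\|\xi\|\le16\|g^{k+1}\|$. Put
$\Delta=w^{k+2}-w^{k+1}$. By Lemma~\ref{lem:sweep}(i),
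\[
P''+\hat\sigma\|\Delta\|^2\le P'-\langle\xi,E\Delta\rangle
\le P'+\frac{\hat\sigma}2\|\Delta\|^2+\frac{\|E\|^2\|\xi\|^2}{2\hat\sigma}.
\]
With \eqref{eq:first} and the definition of $\hat\sigma$, this yields
\begin{equation}
P''+\tfrac12\hat\sigma\|\Delta\|^2\le(1-\tilde\omega)P+\theta(h^2+2P)
\le P+\theta h^2 .
\label{eq:second}
\end{equation}
Set $\varrho=(2P+2\theta h^2)^{1/2}$. Lemma~\ref{lem:dual}(i) now gives
\begin{equation}
\|g^{k+1}-\bar g\|\le\varrho,\qquad\|g^{k+2}-\bar g\|\le\varrho .
\label{eq:near}
\end{equation}
Since $P\le V_k$ and $h^2\le2V_k$, the last assertion of the lemma follows from
\eqref{eq:first}--\eqref{eq:near}.

By \eqref{eq:odd}, the change of $\eta$ over the two steps is
\[
z:=\eta^{k+2}-\eta=(15\theta_{k+1}-\theta_k)g^{k+1}-\theta_{k+1}g^{k+2}.
\]
Put $\zeta=14\theta_{k+1}-\theta_k$. From \eqref{eq:scalars} and
\eqref{eq:near},
\[
6\theta\le\zeta\le14\theta,\qquad\|z-\zeta\bar g\|\le16\theta\varrho,\qquad
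\|z\|\le16\theta(h+\varrho).
\]
Using $32h\varrho\le h^2+256\varrho^2$ and $\theta\le1/2048$, we obtain
\begin{align*}
\langle z,g^{k+2}-2\bar g\rangle
&=-\langle z,\bar g\rangle+\langle z,g^{k+2}-\bar g\rangle\\
&\le-6\theta h^2+32\theta h\varrho+16\theta\varrho^2
\le-5\theta h^2+272\theta\varrho^2,\\
\|z\|^2&\le512\theta^2(h^2+\varrho^2)\le\tfrac14\theta(h^2+\varrho^2).
\end{align*}
The sum of these two bounds is at most
\[
-\tfrac{19}4\theta h^2+546\theta P+546\theta^2h^2\le-4\theta h^2+546\theta P .
\]
Finally, Lemma~\ref{lem:dual}(ii) and \eqref{eq:second} give
\begin{align*}
V_{k+2}&=\tilde L(w^{k+2},\eta)+\langle z,g^{k+2}\rangle+p^*-2\tilde d(\eta+z)\\
&\le P''+\tilde Q(\eta)+\langle z,g^{k+2}-2\bar g\rangle+\|z\|^2\\
&\le V_k-(\tilde\omega-548\theta)P-3\theta h^2 .
\end{align*}
As $\tilde\omega-548\theta\ge6\theta$, this proves \eqref{eq:potential}.
\end{proof}

\begin{lemma}\label{lem:free}
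In the free run, $w^k$ and $\nu^k$ converge with error $O(q^k)$ to an optimal
solution $w^\infty$ and an optimal multiplier $\eta^\infty$ of
\eqref{eq:reduced}. There is $C_1$, independent of $y$, such that for all
$k\ge0$,
\begin{equation}
\|a^k\|+\|g^k\|\le C_1q^k,\qquad\|\nu^{k+1}-\nu^k\|\le C_1q^{k+1},\qquad
\|\nu^k\|\le C_1 .
\label{eq:C1}
\end{equation}
\end{lemma}

\begin{proof}
Since $V_k\ge0$, \eqref{eq:potential} implies $\bar g(\eta^k)\to0$ along even
$k$. By Lemma~\ref{lem:dual}(iii), the expression in parentheses in
\eqref{eq:potential} then equals $V_k$ for all large even $k$. For these $k$,
Bernoulli's inequality gives
\[
V_{k+2}\le(1-6\theta)V_k\le q^6V_k .
\]
Thus $\sqrt{V_k}=O(q^{3k/2})$ along even $k$. By Lemma~\ref{lem:potential} and
\eqref{eq:odd}, the vectors $g^k$, $w^{k+1}-w^k$, and $\eta^{k+1}-\eta^k$ are
$O(q^{3k/2})$ along all $k$. So $(w^k,\eta^k)$ converges at this rate. At the
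limit $(w^\infty,\eta^\infty)$, the residual and both gaps vanish, which proves
optimality. By \eqref{eq:scalars}, $a^k=\phi_k\eta^k=O(q^k)$. Hence
$\nu^k=\eta^k-a^k-\beta_kg^k=\eta^\infty+O(q^k)$, and \eqref{eq:C1} follows. The
constant is independent of $y$ by Lemma~\ref{lem:split}.
\end{proof}

Lemmas~\ref{lem:split}--\ref{lem:free} combine into the main result.

\begin{theorem}\label{thm:main}
Let \eqref{eq:LP} be feasible and in equality form, with any $N$, $M$, and
penalties $\rho_i>0$. Fix $w^0\in W$, an odd vector $a^0$, $\sigma>0$,
parameters satisfying \eqref{eq:parameters}, and $\delta\in(0,1)$. There is
$y_{\min}$ with the following property. For every even vector $y$ with all
entries at least $y_{\min}$, the algorithm \eqref{eq:algorithm}, with
initialization \eqref{eq:init}, \eqref{eq:margin} and parameters
\eqref{eq:proximal}, \eqref{eq:feedback}, is well defined, and:
\begin{enumerate}
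\item[(i)] $(1-\delta)\alpha\le\alpha_j^k\le(1+\delta)\alpha$ for all $j$ and
$k\ge1$;
\item[(ii)] the dual sequences are bounded, with $0<\mu^{k+1}<\mu^k$
componentwise;
\item[(iii)] the algorithm is feasible: $L^k$ decreases to $p^*$, and
$L^k-p^*=O((1+\theta)^{-k})$;
\item[(iv)] there are an optimal solution $Z^\infty$ of \eqref{eq:LP} and
$\mu^\infty\in\cD^*$ such that
\[
\|Z^k-Z^\infty\|+\sum_{i=1}^N\|X_i^k-Z^\infty\|+\|Y^k\|+\|\mu^k-\mu^\infty\|
=O\big((1+\theta)^{-k}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $y_{\min}>2C_1/(1-q)$, large enough that $u_Y>-g(w)$ on $W$ and
\begin{equation}
\frac{(1+\alpha)C_1}{y_{\min}-C_1}\le\delta\alpha .
\label{eq:threshold}
\end{equation}
This is possible because $C_1$ does not depend on $y$. In the free run,
\eqref{eq:C1} gives, for $k\ge1$,
\[
Y_j^k\ge q^k(y_j-C_1)>0,\qquad u_{Y,j}-Y_j^k\ge(1-q)y_j-2C_1>0 .
\]
So the unconstrained slack minimizers respect the bounds, and the primal updates
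of the free run are those of \eqref{eq:algorithm}. Next,
\[
r^k=q^ky+a^k+g^k,\qquad\mu^{k-1}-\mu^k=\alpha q^ky+\nu^{k-1}-\nu^k .
\]
It follows that
\[
r_j^k\ge q^k(y_j-C_1)>0,\qquad
|\mu_j^{k-1}-\mu_j^k-\alpha r_j^k|\le(1+\alpha)C_1q^k .
\]
Thus the quotients in \eqref{eq:feedback} exist, and \eqref{eq:threshold} gives
(i). By induction on $k$, the free run is the actual run.

The multipliers decrease strictly because $\alpha_j^kr_j^k>0$. They satisfy
$\mu_j^k\ge\frac34\lambda y_j-C_1>0$, which proves (ii). By
Lemma~\ref{lem:free}, $w^k\to w^\infty$, $Y^k\to0$, and
$\mu^k\to\mu^\infty:=m_\infty y+\eta^\infty$, all with error $O(q^k)$. Since
$w^\infty$ solves \eqref{eq:reduced}, all its copies equal one optimal solution
$Z^\infty$ of \eqref{eq:LP}. For $w\in W$ and $Y\ge0$, the relations
$\mu^\infty\ge0$ and $\langle y,g(w)\rangle=0$ give
\[
F(w)+\langle\mu^\infty,g(w)+Y\rangle\ge F(w)+\langle\eta^\infty,g(w)\rangle
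\ge p^* .
\]
Hence $\mu^\infty\in\cD^*$, and (iv) holds. Finally, $L^k$ decreases by
\eqref{eq:descent}, whose proof uses no upper bound on $S_k$. The function $L$
is Lipschitz on bounded sets and equals $p^*$ at the limit, so (iii) follows
from (iv).
\end{proof}

\section{Discussion and Summary}
\label{sec:summary}

For linear programs in equality form, Theorem~\ref{thm:main} carries out the
plan of \cite{Tao24}: feasibility of the algorithm and boundedness of the
multipliers follow from initial and parameter values. It also replaces
subsequential convergence and the estimate $O(1/k^{1/2})$ by linear convergence
of the whole sequence. Theorems~\ref{thm:dichotomy} and \ref{thm:initial}
describe what happens when all parameters are kept bounded. Several points
deserve comment.

First, the closest earlier results are those of \cite{Tao24,Tao26,SunSun}. Sun
and Sun treat nonconvex problems, which we do not. Their unscaled method reaches
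an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations under a
regularity condition at a primal limit point, and their scaled method has bounds
between $O(\epsilon^{-4})$ and $O(\epsilon^{-2})$. On problem
\eqref{eq:abstract}, a proximal gradient step followed by unscaled dual descent
is \eqref{eq:algorithm} with $J=1$ and $S_k=sI-A^TA$, where $s>\|A\|^2$.
Theorems~\ref{thm:dichotomy} and \ref{thm:initial} therefore apply to this
method as well. On such a linear program it either needs $O(\log(1/\epsilon))$
iterations or diverges.

Second, several tools are borrowed. Linear convergence of block descent under an
error bound goes back to \cite{LuoTseng}. The uniformity of the bound in the
multiplier and the potential $V_k$ appear in \cite{HongLuo}.
Lemma~\ref{lem:dual}(iii) reflects the polyhedral structure behind finite
termination of the method of multipliers \cite{Bertsekas}. The proof of
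Theorem~\ref{thm:initial} is a shooting argument of the kind used to construct
stable manifolds. Steps of alternating sign, as in \eqref{eq:odd}, are used for
gradient descent--ascent in \cite{ShugartAltschuler}. The new construction is
the even--odd splitting together with the schedule \eqref{eq:proximal} and the
feedback \eqref{eq:feedback}.

Third, the construction shows what the paired slack variables of \cite{Tao24}
can do. Their even part keeps every residual positive, so that every multiplier
descends and $L^k$ stays above $p^*$. Their odd part, after rescaling, stores a
multiplier estimate $\eta^k$ for \eqref{eq:reduced}. Over each two iterations
this estimate makes an approximate \emph{ascent} step. Thus descent on the
extended problem succeeds by containing an ascent on the reduced one. Linear
convergence on linear programs is known for multi-block ADMM with small ascent
steps \cite{HongLuo} and for other first-order methods \cite{Applegate,Cole}. We
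do not claim a faster rate than theirs; the advance is in the theory of dual
descent.

Fourth, the admissible $\theta$ and the threshold $y_{\min}$ depend on constants
of the problem that are hard to compute, and we have not optimized the numerical
factors. Some dependence of the initialization on the data is unavoidable. For
the problem of minimizing $tZ$ subject to $Z=0.9$ on $[-1,1]$, with $N=1$ and
$X_1^0=Z^0=0.8$, \eqref{eq:init} gives
$L^0-p^*=-t/10+(\lambda+\frac12)\|r^0\|^2$. For fixed $\lambda$ and fixed
margins this is negative when $t$ is large, and then no positive proximal
parameters and nonnegative dual coefficients can bring $L^k$ to $p^*$.

Finally, Theorem~\ref{thm:main} uses diagonal dual coefficients, and the passage
to equality form adds one variable per inequality. It remains open whether
scalar dual coefficients suffice when the proximal parameters may grow, and
whether inequalities can be treated with a single slack variable each. The
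quadratic constraints of \cite{Tao26} are not covered here.

\begin{thebibliography}{99}

\bibitem{Tao24} L.~Tao, Distributed computing for huge-scale linear programming,
arXiv preprint (August 2024).

\bibitem{Tao26} L.~Tao, Distributed computing for huge-scale aggregative convex
programming, arXiv:2603.00557 (2026).

\bibitem{SunSun} K.~Sun and X.~A.~Sun, Dual descent augmented Lagrangian method
and alternating direction method of multipliers, SIAM J. Optim. \textbf{34}
(2024); arXiv:2109.13214.

\bibitem{LuoTseng} Z.-Q.~Luo and P.~Tseng, Error bounds and convergence analysis
of feasible descent methods: a general approach, Ann. Oper. Res. \textbf{46},
157--178 (1993).

\bibitem{HongLuo} M.~Hong and Z.-Q.~Luo, On the linear convergence of the
alternating direction method of multipliers, Math. Program. \textbf{162},
165--199 (2017); arXiv:1208.3922.

\bibitem{Hoffman} A.~J.~Hoffman, On approximate solutions of systems of linear
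inequalities, J. Res. Nat. Bur. Standards \textbf{49}, 263--265 (1952).

\bibitem{Bertsekas} D.~P.~Bertsekas, Necessary and sufficient conditions for a
penalty method to be exact, Math. Program. \textbf{9}, 87--99 (1975).

\bibitem{ShugartAltschuler} H.~Shugart and J.~M.~Altschuler, Negative stepsizes
make gradient-descent-ascent converge, arXiv preprint (2025).

\bibitem{Applegate} D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin, Faster
first-order primal-dual methods for linear programming using restarts and
sharpness, Math. Program. \textbf{201}, 133--184 (2023); arXiv:2105.12715.

\bibitem{Cole} R.~Cole, C.~Hertrich, Y.~Tao, and L.~A.~V\'egh, A first order
method for linear programming parameterized by circuit imbalance,
arXiv:2311.01959 (2023).

\end{thebibliography}

\end{document}
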